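# GLOBAL CONVERGENCE OF THE EM ALGORITHM FOR LOG-DENSITY ESTIMATION UNDER TOTALLY POSITIVE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $p$ on a compact interval or a circle is observed through a known kernel $K$, and an exponential family is fitted to it by the EM algorithm. The likelihood need not be concave, and it stays bounded as the parameter tends to infinity. We assume that the family is generated by an analytic Chebyshev system, such as algebraic or trigonometric polynomials, and that the kernel is smooth and totally positive, as for normal, logistic, wrapped normal and Poisson observations. For any fixed number of parameters and any $p$, we show that in large samples the algorithm converges from every starting point. If $p$ is in the family or sufficiently close to it, the likelihood has exactly one stationary point, and the limit is the maximum likelihood estimator. For normal noise, polynomial families and bounded log-densities with $r\ge3$ square-integrable derivatives, the same conclusion holds when the degree grows like $\log n/\log\log n$. The limit then attains the minimax Kullback–Leibler rate $(\log\log n/\log n)^{2r}$. No penalty or parameter constraint is used. An example shows that uniqueness can fail without total positivity.

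*Key words and phrases.* Linear inverse problems, exponential family, EM algorithm, total positivity, deconvolution, rate of convergence.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent with density

$$q(y)=Kp(y)=\int k(y,x)p(x)\,dx,$$

where $k(\cdot,x)$ is the known density of $Y$ given $X=x$. A natural estimator of $p$ is obtained by expanding $\log p$ in finitely many basis functions and maximizing the likelihood with the EM algorithm of Dempster, Laird and Rubin (1977). Models of this kind were studied by Sundberg (1974) and Koo and Park (1996). They are also the basis of $g$-modeling in empirical Bayes inference [Efron (2016), Wager (2015)].

Koo and Chung [(1998); [KC] hereafter] pointed out in their Remark 2 that this procedure comes with no guarantee of a unique or global maximum. They replaced the likelihood by a concave criterion built from the singular functions of $K$. There is also a second difficulty. The convergence theory of Wu (1983) assumes compact level sets. Here the fitted density can collapse to a discrete measure while the likelihood stays bounded, so the iterates might have no finite limit.

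For Gaussian mixtures with two components, global convergence of EM was proved by Xu, Hsu and Maleki (2016) and Daskalakis, Tzamos and Zampetakis (2017). Jin et al. (2016) found bad local maxima with three equally weighted components. The recent preprint [EM26] treats finite normal mixtures on the line with free weights. For exponential families with missing data, Kunstner, Kumar and Schmidt (2021) bounded the divergence between successive iterates, which excludes neither spurious maxima nor escape to infinity.

We show that, when $X$ is one-dimensional, total positivity removes both difficulties in large samples. For analytic Chebyshev families of any fixed dimension, the iterates do not escape, whether or not the model is correct (Theorems 1 and 2). If the model is correct or nearly so, the algorithm finds the maximum likelihood estimator (MLE) from every starting point (Theorem 3).

For normal noise and polynomial families, the result is nonparametric (Theorem 4). If $\log p$ is bounded and has $r\ge3$ derivatives in $L_2$, every run of EM with a suitable degree converges to the same estimator. Its Kullback–Leibler loss is $O_P\{(\log\log n/\log n)^{2r}\}$, which is the minimax rate. Theorem 6(b) of [KC] gives $(\log n)^{-r}$ for their estimator with this noise. That compact support permits such faster rates was shown by Meister (2007), using a different estimator.

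Counting sign changes of the gradient function of a mixture likelihood goes back to Lindsay and Roeder (1992). It is used in [EM26] to show that this function has positive curvature at the fitted means, and our proofs of Theorems 2 and 3 use the same device. There are two new ingredients.

- We analyze EM near infinity, on the time scale given by the size of the parameter. A weighted sum of the log-precisions of the spikes of the fitted density must decrease there, so the parameter cannot grow without bound.
- We compare the likelihood equations for normal noise with the matching of power moments, with constants independent of the degree and of the parameter. Katsevich and Bandeira (2020) related the two as the noise level tends to infinity. Our comparison holds at each fixed noise level.

Section 2 describes the families and kernels, and Section 3 the algorithm. Results for a fixed family are stated in Section 4. Section 5 treats growing dimension and gives a counterexample. Proofs are in Section 6.

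## 2. Families and kernels

Let $\mathscr B$ be a compact interval or a circle. On the circle every point is interior, and sign changes are counted cyclically. A bound on the number of sign changes of a signed measure is preserved under weak limits.

### 2.1. Exponential families

Let $\mathscr S$ be a linear space with basis $1,\phi_1,\dots,\phi_m$, where $m\ge1$, and put

$$p_\theta(x)=\exp\Big\{\sum_{j=1}^m\theta_j\phi_j(x)-c(\theta)\Big\},\qquad x\in\mathscr B,\ \theta\in\mathbb R^m,$$

with $c(\theta)$ the normalizing constant. We always assume the following.

**(A1)** The functions in $\mathscr S$ are real analytic on a neighborhood of $\mathscr B$. Each nonzero one has at most $m$ zeros in $\mathscr B$, counted with multiplicity.

Examples are the polynomials of degree at most $m$ on an interval, and the trigonometric polynomials of degree at most $m/2$ on the circle. The latter give the deconvolution family of [KC].

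### 2.2. Kernels

Write $K\nu(y)=\int k(y,x)\,d\nu(x)$ and $K^*v(x)=\int k(y,x)v(y)\,dy$, where $dy$ is the dominating measure of the observations.

**(A2)** The kernel is positive and of class $C^{m+2}$ in $x$. Moreover, $\sup_xK^*w(x)<\infty$, where

$$w(y)=\max_{0\le j\le m+2}\ \sup_{x,x'}\frac{|\partial_x^jk(y,x)|}{k(y,x')}.$$

Total positivity is used only through the following consequence.

**(A3)** Let $\mu$ be a probability measure on $\mathscr B$, and let $\nu\ne0$ be a finite signed measure with at most $j\le m$ sign changes. Then $K^*(K\nu/K\mu)$ has at most $j$ zeros in $\mathscr B$, counted with multiplicity.

The Laplace transform of a nonzero measure with $j$ sign changes has at most $j$ real zeros, counted with multiplicity [Karlin (1968)]. Applying this rule twice gives (A3) for:

- normal noise;
- Poisson observations with mean $x\in\mathscr B\subset(0,\infty)$;
- binomial observations with at least $m$ trials and success probability $x\in\mathscr B\subset(0,1)$.

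The rule also covers logistic noise, whose kernel is $e^{x+y}\int_0^\infty t\exp(-te^x-te^y)\,dt$. For wrapped normal noise it is replaced by Sturm's theorem on the zeros of solutions of the heat equation [Angenent (1988)]. All these kernels satisfy (A2).

## 3. Log-density estimation based on EM

### 3.1. The algorithm

Let $Q$ be a distribution of $Y$ with $\int w\,dQ<\infty$. The cases of interest are the empirical distribution $Q_n$ and the true distribution $Q_\infty$. For a probability measure $\mu$ on $\mathscr B$, define the log-likelihood and the gradient function by

$$l(\mu)=\int\log\frac{K\mu}{Kp_0}\,dQ,\qquad g_\mu(x)=\int\frac{k(y,x)}{K\mu(y)}\,dQ(y),$$

where $p_0$ is uniform. Under (A2), $l$ is weakly continuous, and $\mu\mapsto g_\mu$ is continuous from the weak topology to $C^{m+2}$. We write $l(\theta)$ and $g_\theta$ when $\mu=p_\theta$.

The EM update $\theta^+$ of $\theta$ is the unique solution of

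$$\int\phi\,p_{\theta^+}=\int\phi\,g_\theta\,p_\theta\qquad\text{for all }\phi\in\mathscr S.\tag{1}$$

It exists because $g_\theta p_\theta$ is a positive density. The fixed points are the solutions of $\nabla l(\theta)=0$, that is,

$$\int\phi\,(g_\theta-1)\,p_\theta=0\qquad\text{for all }\phi\in\mathscr S.\tag{2}$$

We call them *roots*.

### 3.2. Degenerate measures

At an interior point $x$, put $d(x)=2$ and $D_xF=F''(x)$. At an endpoint, put $d(x)=1$ and let $D_xF$ be the first derivative in the inward direction. The *index* of a finitely supported measure is the sum of $d(x)$ over its atoms.

A probability measure $\mu$ of index at most $m$ is *critical* if $g_\mu-1$ vanishes to order at least $d(x)$ at each atom $x$. A critical measure is *repelling* if $g_\mu>1$ off its atoms and $D_xg_\mu>0$ at each atom. The following condition on $Q$ is central.

**(R)** Every critical measure is repelling.

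## 4. Asymptotic results

The first result is deterministic and does not require total positivity.

**THEOREM 1.** *Suppose that (A1), (A2) and (R) hold. Then the EM algorithm converges to a root from every starting point in $\mathbb R^m$. The set of roots is compact, and $l(\theta)$ attains its supremum.*

The next theorem verifies (R) with no assumption on the true density.

**THEOREM 2.** *Suppose that (A1)–(A3) hold and let $p$ be any density on $\mathscr B$. Then $Q_\infty$ satisfies (R). Almost surely, so does $Q_n$ for all large $n$.*

**THEOREM 3.** *Suppose that (A1)–(A3) hold. For every $\theta^*$ there is $\varepsilon>0$ with the following property. If $\|p-p_{\theta^*}\|_1<\varepsilon$, then for $Q_\infty$, and almost surely for $Q_n$ with all large $n$:*

(i) *there is exactly one root $\hat\theta$, and it is the global maximizer of $l(\theta)$;*

(ii) *from every starting point, the EM algorithm converges to $\hat\theta$, eventually at a geometric rate.*

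**REMARK 1.** The required sample size does not depend on the starting point, which may therefore be chosen from the data. We give no bound on the number of iterations before the geometric phase.

**REMARK 2.** The theorems concern one-dimensional $X$ and smooth kernels. They do not cover tomography, Laplace noise or spline families.

## 5. More results on deconvolution

### 5.1. Normal noise and growing dimension

Let $\mathscr B=[-1,1]$, and let $k(\cdot,x)$ be the $N(x,\sigma^2)$ density with $\sigma>0$ fixed. Let $\mathscr S$ consist of the polynomials of degree at most $m$. For an integer $r$ and $M\ge1$, let $\mathscr F(r,M)$ be the class of densities with

$$\|\log p\|_\infty+\|(\log p)^{(r)}\|_2\le M.$$

Write $D(p\|\tilde p)=\int p\log(p/\tilde p)$ and $m_n=\lfloor\log n/(2\log\log n)\rfloor$.

**THEOREM 4.** *Let $r\ge3$. There are positive constants $m_0,C,c$, depending only on $r,M,\sigma$, with the following properties.*

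(a) *With probability tending to one, uniformly over $p\in\mathscr F(r,M)$, the following holds for all $m_0\le m\le m_n$. There is exactly one root $\hat\theta$, it is the MLE, the EM algorithm converges to it from every starting point, and*

$$D(p\|p_{\hat\theta})+\|p-p_{\hat\theta}\|_2^2\le Cm^{-2r}.$$

(b) *For every sequence of density estimators $\tilde p_n$,*

$$\liminf_n\ \sup_{p\in\mathscr F(r,M)}\Pr\nolimits_p\{D(p\|\tilde p_n)\ge c\,m_n^{-2r}\}\ge\tfrac12.$$

*Thus, for $m=m_n$, the limit of EM attains the minimax rate.*

### 5.2. A kernel with a spurious maximum

Condition (A3) cannot be replaced by injectivity of $K$. On the circle with normalized measure, let $\mathscr S$ be spanned by $1,\cos x,\sin x$. Take $p=p_{\theta^*}$ with $\theta^*\neq0$ small.

For the noise density $k_0(z)=1+\frac12\cos2z$, the density $Kp_\theta$ depends only on the second Fourier coefficient of $p_\theta$. This coefficient is an even function of $\theta$, and a local diffeomorphism at small $\theta\ne0$. The population likelihood therefore has nondegenerate maxima at $\pm\theta^*$.

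Now use the noise density $(1-\epsilon)k_0+\epsilon k_1$, with $k_1$ wrapped normal. All its Fourier coefficients are positive, so $K$ is injective and $\theta^*$ is the only global maximizer. For small $\epsilon$, a nondegenerate local maximum persists near $-\theta^*$. It also persists in large samples, and it is a fixed point of EM.

## 6. Proof of asymptotic results

The letters $C,c$ denote positive constants which may change from line to line. In Sections 6.1 and 6.2 they may depend on $\mathscr S$, $K$ and $Q$. Let $\|\cdot\|_\theta$ be the norm of $L_2(p_\theta)$, and put

$$a_\theta=\max\log p_\theta-\log p_\theta,\qquad R_\theta=\|a_\theta\|_\infty.$$

Thus $a_\theta\in\mathscr S$ has minimum zero. All norms on $\mathscr S$ are equivalent, so for $R_\theta\ge1$,

$$c\,e^{-a_\theta}\le p_\theta\le CR_\theta\,e^{-a_\theta}.\tag{3}$$

### 6.1. Technical lemmas

**LEMMA 1.** (i) *A continuous function $F$ orthogonal to $\mathscr S$ in $L_2(p_\theta)$ has at least $m+1$ distinct zeros.*

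(ii) *For any $m+1$ nodes, with repetitions allowed, the Hermite interpolant $\phi\in\mathscr S$ of $F\in C^m$ satisfies $\|\phi\|_\infty\le C\|F\|_{C^m}$.*

**PROOF.** Put $\phi_0=1$. If (i) fails, split $\mathscr B$ into $m+1$ intervals $I_i$, inside each of which $F$ has a strict sign. Orthogonality makes the matrix $[\int_{I_i}\phi_j|F|p_\theta]$ singular. But its determinant is an integral of $\det[\phi_j(x_i)]$ against a positive measure, and this integrand has a strict sign by (A1).

For (ii), the matrix of divided differences of the $\phi_j$ is continuous in the nodes and nonsingular by (A1). Its inverse is bounded by compactness. On the circle, first cut at the middle of the largest gap between nodes. □

The next lemma says that smooth functions are well approximated by $\mathscr S$ when $p_\theta$ is concentrated. We will need the bound with no logarithmic factor.

**LEMMA 2.** *For all $\theta\ne0$ and $F\in C^m$,*

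$$\inf_{\phi\in\mathscr S}\|F-\phi\|_\theta\le C\|F\|_{C^m}/R_\theta.$$

**PROOF.** It suffices to find at most $m$ nodes $z_i\in\mathscr B$ such that $\omega(x)=\prod|x-z_i|$ satisfies $\|\omega\|_\theta\le C/R_\theta$. Indeed, Lemma 1(ii) gives an interpolant with $|F-\phi|\le C\|F\|_{C^m}\,\omega$. Arguing by contradiction, it is enough to find such nodes along a subsequence of any sequence with $R_\theta\to\infty$. We use the following local statement.

*Claim.* Let $R_j\to\infty$. Let real analytic functions $b_j$ converge to $b$ uniformly on a complex disc about $0$, where $b$ has a zero of order $h\ge1$ at $0$. Let $J$ be $[-\epsilon,\epsilon]$ or $[0,\epsilon]$, with $\epsilon$ small and $b>0$ on $J\setminus\{0\}$. Then along a subsequence there are $h$ nodes in $J$ with

$$\int_J\omega^2e^{-R_jb_j}\le CR_j^{-2}\int_Je^{-R_jb_j}.\tag{4}$$

Such statements can be combined. Suppose the limit $b\ge0$ has several zeros on a compact interval or circle, and (4) holds near each. Then the union of the nodes gives (4) on the whole set, because the other factors of $\omega$ are bounded near each zero and the remaining region has exponentially small relative mass. Applied to $b_j=a_{\theta_j}/R_{\theta_j}$, this proves the lemma, since a limit has at most $m$ zeros.

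We prove the claim by induction on $h$, treating the two-sided interval first for each $h$. Let $\xi_j$ minimize $b_j$ on $J$, and subtract $b_j(\xi_j)$ from $b_j$. By Hurwitz's theorem,

$$b_j(x)=u_j(x)\prod_{i=1}^h(x-\zeta_{ij}),$$

where $\zeta_{1j}=\xi_j$, all $\zeta_{ij}\to0$, and $u_j$ has a nonvanishing limit. Put $\delta_j=\max_i|\zeta_{ij}-\xi_j|$. In the one-sided case replace this by $\max(\delta_j,\xi_j)$.

If $R_j\delta_j^h$ is bounded, put all nodes at $\xi_j$. In the variable $y=R_j^{1/h}(x-\xi_j)$ we have $c|y|^h-C\le R_jb_j\le C(|y|^h+1)$, which gives (4). This includes $h=1$, where $\delta_j=0$.

Otherwise we may assume $R_j'=R_j\delta_j^h\to\infty$. Substitute $x=\xi_j+\delta_jy$, or $x=\delta_jy$ in the one-sided case. Along a subsequence, $\delta_j^{-h}b_j$ converges on complex compact sets to a polynomial of degree $h$ with all roots in $|y|\le2$. This polynomial is nonnegative and has a zero on the line or half-line in question.

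By the choice of $\delta_j$, its roots do not all coincide, except that in the one-sided case they may all lie at the interior point $1$. So the cases already proved apply at each zero, with $R_j'$ in place of $R_j$. Combine them on $|y|\le4$ and add nodes at $y=0$ to make $h$ in all. The region $|y|>4$ is negligible, since $\delta_j^{-h}b_j\ge c|y|^h$ there. In the original variable the root mean square of $\omega$ is at most $C\delta_j^h/R_j'=C/R_j$. □

**LEMMA 3.** *Put $s=\log(p_{\theta^+}/p_\theta)$ and $F=e^s-g_\theta$. Then*

$$\|s\|_\infty+\|F\|_{C^{m+2}}\le C,\qquad\|F\|_\theta\le C/R_\theta,\qquad l(\theta^+)-l(\theta)\ge c\|s\|_\theta^2.$$

*In particular,*

$$\|g_\theta-1\|_\theta\le C\|s\|_\theta+C/R_\theta.\tag{5}$$

**PROOF.** By (1), $F$ is orthogonal to $\mathscr S$. By Lemma 1(i), $s$ interpolates $\log g_\theta$ at $m+1$ points. The functions $\log g_\mu$ form a compact subset of $C^{m+2}$, so Lemma 1(ii) gives the first bound. Orthogonality and Lemma 2 give the second.

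The third is the usual EM inequality. By Jensen's inequality and (1),

$$l(\theta^+)-l(\theta)\ge\int s\,g_\theta p_\theta=\int s\,p_{\theta^+}=\int(se^s-e^s+1)p_\theta\ge c\|s\|_\theta^2.\qquad\square$$

**LEMMA 4.** *Assume (R). Let $s_j$ be the step of Lemma 3 at $\theta_j$, and let $R_j\to\infty$. Suppose that*

$$a_{\theta_j}/R_j\to A\ne0,\qquad p_{\theta_j}\to\mu\ \text{weakly},\qquad s_j\to s,\qquad R_j\|s_j\|_{\theta_j}^2\to0.$$

(i) *The measure $\mu$ is critical and is carried by the zeros of $A$. The function $s$ vanishes to order at least $d(x)$ at each atom $x$.*

(ii) *If $D_xA=0$ at an atom $x$, then $D_xs=D_xg_\mu$.*

(iii) *If $D_xA>0$ at every atom, then*

$$\sum_x\frac{\mu\{x\}}{d(x)}\frac{D_xs}{D_xA}=\sum_x\frac{\mu\{x\}}{d(x)}\frac{D_xg_\mu}{D_xA}.\tag{6}$$

**PROOF.** Write $a_j,p_j,g_j,F_j$ for the objects at $\theta_j$, and $F=e^s-g_\mu$. By (3), $\mu$ is carried by the zeros of $A$. Since $A\ge0$, its interior zeros are multiple, so $\mu$ has index at most $m$.

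We use an elementary bound. If $|a_j''|\le L$ near an interior point and $L$ is large, then $p_j\le C\sqrt L$ on a smaller neighborhood. This holds because, in one of the two directions from any point, $p_j$ loses at most a constant factor over the distance $L^{-1/2}$. Likewise, $|a_j'|\le L$ near an endpoint gives $p_j\le CL$ there.

(i) By (5), both $g_j-1$ and $s_j$ have norm $o(R_j^{-1/2})$ in $L_2(p_j)$. Their limits therefore vanish at the atoms. If either limit had nonzero derivative at an interior atom, the mass near that atom would concentrate on a set of length $o(R_j^{-1/2})$. This contradicts $p_j\le C\sqrt{R_j}$. Thus (i) holds, and $D_xF=D_xs-D_xg_\mu$ at each atom.

(ii) Suppose $D_xF\ne0$, and put $d=d(x)$. By Lemma 3, there is $L$ such that $\{|F_j|>L/R_j\}$ has $p_j$-mass less than $\mu\{x\}/2$. Near $x$, the complementary set has length at most $C(L/R_j)^{1/d}$. Since $D_xA=0$, for each $\epsilon>0$ we eventually have $p_j\le C(\epsilon R_j)^{1/d}$ on a fixed neighborhood of $x$. That neighborhood has mass at most $\mu\{x\}/2+C(L\epsilon)^{1/d}$, which is impossible for small $\epsilon$.

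(iii) Fix small disjoint neighborhoods of the atoms. In the neighborhood of $x$, let $\xi$ minimize $a_j$, and put

$$T=a_j-a_j(\xi),\qquad y=R_j^{1/d(x)}(\,\cdot-\xi).$$

Condition $p_j$ on this neighborhood. Then $y$ converges, with all moments, to a centered normal variable at an interior atom. At an endpoint, $|y|$ converges in the same sense to an exponential variable. In both cases $T$ has a limiting gamma law with mean and variance $1/d(x)$.

Taylor's formula gives, in the conditional $L_2$ norm,

$$R_jF_j=\alpha_j+\beta_jy+\frac{D_xF}{D_xA}\,T+o(1),$$

with $\beta_j=0$ at an endpoint. The coefficients $\alpha_j,\beta_j$ are bounded because $\|R_jF_j\|_{\theta_j}\le C$.

By (3), $a_j(\xi)=O(\log R_j)$. Choose $\chi_j\in\mathscr S$ of norm $O(\log R_j)$ with $\chi_j(\xi)=a_j(\xi)+1/d(x)$ for each atom, and put $\psi_j=a_j-\chi_j\in\mathscr S$. Near $x$ we have $\psi_j=T-1/d(x)+o(1)$ in $L_2$. In the limit this is orthogonal to the constants, and at an interior atom also to $y$. So the neighborhood of $x$ contributes

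$$\frac{\mu\{x\}}{d(x)}\frac{D_xF}{D_xA}+o(1)$$

to $\int\psi_jR_jF_jp_j$.

Outside the neighborhoods, (R) gives $g_j-1\ge c$, so this region has mass $o(1/R_j)$. Splitting it according to whether $a_j\le4\log R_j$ and using (3), we find that its contribution to $\int\psi_j^2p_j$ tends to zero. By the Cauchy–Schwarz inequality, so does its contribution to $\int\psi_jR_jF_jp_j$. The whole integral is zero by (1), which proves (6). □

### 6.2. Proof of Theorem 1

We first record a consequence of (R):

$$\text{if $\mu$ is critical, $\nu$ has the same atoms and $g_\nu=1$ at them, then $\nu=\mu$.}\tag{7}$$

Indeed, both measures maximize the concave function $l$ among probability measures on these atoms. Hence $K\mu=K\nu$ almost surely under $Q$. If $\nu\ne\mu$, follow the line through them until a weight vanishes. The resulting measure has gradient function $g_\mu$. It is critical but not repelling, a contradiction.

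Let $\theta_t$ be an EM sequence, with associated $p_t,a_t,R_t,s_t$. By Lemma 3, $\sum_t\|s_t\|_{\theta_t}^2<\infty$. Suppose that $R_t$ is unbounded.

*Step 1: rescaling.* Choose times $t_j$ with $N_j:=R_{t_j}=\max_{t\le t_j}R_t\to\infty$. Give an integer $t\le t_j$ the rescaled time $(t-t_j)/N_j$, and set $a_t=a_0$ for $t<0$. The steps are bounded. Along a subsequence, $a_t/N_j$ therefore converges locally uniformly in rescaled time to a Lipschitz path $A(\tau)\in\mathscr S$, $\tau\le0$. It satisfies

$$A(\tau)\ge0,\qquad\|A(\tau)\|_\infty\le\|A(0)\|_\infty=1.$$

Let $I=(\tau_-,0)$ be the maximal interval of this form on which $A\ne0$. For rescaled times in a compact subset of $I$, we have $R_t\asymp N_j$, and so $t\to\infty$.

Choose $\eta_t\to0$ so slowly that $\sum\|s_t\|_{\theta_t}^2/\eta_t<\infty$. Call $t$ *good* if $R_t\|s_t\|_{\theta_t}^2\le\eta_t$. The sum of $1/R_t$ over the other times is finite. Hence only $o(N_j)$ of them have rescaled time in a given compact subset of $I$.

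Let $V(\tau)$ be the set of subsequential limits of $s_t$ along good times whose rescaled times tend to $\tau$. These sets are nonempty and compact, and $V$ has a closed graph. By (3), $a_t=-\log p_t+O(\log N_j)$. Summing the steps gives, for $\tau<\tau'$ in $I$,

$$\frac{A(\tau)-A(\tau')}{\tau'-\tau}\in\overline{\operatorname{conv}}\bigcup_{\tau\le\tau''\le\tau'}V(\tau'').\tag{8}$$

*Step 2: the limiting measures.* Pass to a further subsequence along which the sets $\{((t-t_j)/N_j,p_t):0\le t\le t_j\}$ converge in the Kuratowski sense. Every limit point is then approached along the whole subsequence. Let $\Gamma(\tau)$ be the fiber of the limit over $\tau\in I$. It is compact, and it is connected because $\|p_{t+1}-p_t\|_1\to0$.

Each $\nu\in\Gamma(\tau)$ is carried by the finite zero set of $A(\tau)$, and $g_\nu=1$ at its atoms by (5). Lemma 4(i), applied at good times, shows that $\Gamma(\tau)$ contains a critical measure $\mu$. Since $g_\mu>1$ off the atoms of $\mu$, any $\nu\in\Gamma(\tau)$ close to $\mu$ has the same atoms. By (7), $\nu=\mu$. Connectedness now gives $\Gamma(\tau)=\{\mu(\tau)\}$, with $\mu(\tau)$ critical. The map $\tau\mapsto\mu(\tau)$ has a closed graph, so it is continuous.

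*Step 3: $D_xA(\tau)>0$ at each atom $x$ of $\mu(\tau)$.* Suppose $D_xA(\tau)=0$. By Lemma 4(ii) and (R), $D_xs=D_xg_{\mu(\tau)}>0$ for all $s\in V(\tau)$. Hence $D_xs\ge c$ for $s\in V(\tau')$ and $\tau'$ near $\tau$.

If $x$ is interior, such an $s$ is strictly convex on a fixed neighborhood of $x$. It has a double zero there, at an atom of $\mu(\tau')$, so $s(x)\ge0$. If $x$ is an endpoint, $s'$ does not vanish near $x$. The nearby atom of $\mu(\tau')$ must then be $x$ itself, so $s(x)=0$.

In both cases (8) gives $A(\tau')(x)\le0$ and $D_xA(\tau')<0$ for $\tau'$ slightly larger than $\tau$. This contradicts $A(\tau')\ge0$.

*Step 4: $\mu(\tau)$ is constant.* Let $\tau'$ be near $\tau$. By (R) and continuity, all atoms of $\mu(\tau')$ are close to those of $\mu(\tau)$. By Step 3, exactly one is close to each, and endpoint atoms stay at the endpoints.

An interior atom $x$ moves by $O(|\partial_xA(\tau')(x)|)$. This is $o(|\tau'-\tau|)$ by (8), since $s'(x)=0$ for all $s\in V(\tau)$. The atoms thus have derivative zero at every $\tau$, and they do not move. By (7), $\mu(\tau)$ equals a fixed measure $\mu$ on $I$.

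*Step 5: a decreasing quantity.* Put

$$\Phi(\tau)=\sum_x\frac{\mu\{x\}}{d(x)}\log D_xA(\tau).$$

Identity (6) holds for every $s\in V(\tau)$. By (8), $\Phi$ is differentiable, with

$$\Phi'(\tau)=-\sum_x\frac{\mu\{x\}}{d(x)}\frac{D_xg_\mu}{D_xA(\tau)}\le-c.$$

Since $\Phi$ is bounded above, $\tau_-$ is finite. Then $A(\tau)\to0$ as $\tau\downarrow\tau_-$, so $\Phi(\tau)\to-\infty$. This is impossible for a decreasing function. Hence every EM sequence is bounded.

*Step 6: conclusion.* On a compact parameter set, Lemma 3 and (1) give

$$l(\theta_{t+1})-l(\theta_t)\ge c|\theta_{t+1}-\theta_t|^2,\qquad|\nabla l(\theta_t)|\le C|\theta_{t+1}-\theta_t|.$$

The function $l(\theta)$ is real analytic. A bounded sequence satisfying these inequalities converges [Absil, Mahony and Andrews (2005)], and its limit is a root.

If the roots were unbounded, Lemma 4 would apply to a subsequence of them with $s_j=0$. Either (ii) or (iii) would then contradict (R). So the roots form a compact set. Every $\theta$ leads by EM to a root of at least equal likelihood, and therefore the supremum is attained. □

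### 6.3. Proofs of Theorems 2 and 3

We indicate dependence on $Q$ by a superscript. By (A2) and the uniform law of large numbers on a compact index set,

$$\sup_\mu\|g_\mu^{Q_n}-g_\mu^{Q_\infty}\|_{C^m}\to0\quad\text{almost surely}.\tag{9}$$

Also $g_\mu^{Q_\infty}-1=K^*\{K(p-\mu)/K\mu\}$. By Rolle's theorem, having at least $j\le m+1$ zeros with multiplicity is preserved under $C^m$ limits.

**PROOF OF THEOREM 2.** Let $\mu$ have index at most $j\le m$. Then $p-\mu$ is nonzero and has at most $j$ sign changes. By (A3), $g_\mu^{Q_\infty}-1$ has at most $j$ zeros. In particular $K\mu\ne q$, and so

$$\int(g_\mu^{Q_\infty}-1)p=\int q^2/K\mu-1>0.$$

On the other hand, suppose a critical measure of index $j$ is not repelling. Then either $g_\mu-1$ has at least $j+1$ zeros, or $g_\mu\le1$ everywhere. Both have just been excluded for $Q_\infty$. If either occurred for infinitely many $Q_n$, then (9) and a weakly convergent subsequence would give the same property for $Q_\infty$ and a measure of index at most $j$. □

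**PROOF OF THEOREM 3.** Put $p^*=p_{\theta^*}$, and let $Q^*$ have density $Kp^*$. In the direction of a nonzero $\phi\in\mathscr S$ with $\int\phi p^*=0$, the second derivative of $l^{Q^*}$ at $\theta^*$ is $-\int\{K(\phi p^*)\}^2/Kp^*$. This is negative by (A1) and (A3). Choose a closed ball $\Theta$ about $\theta^*$ on which the Hessian is negative definite, and put

$$\rho(Q)=\sup_\mu\|g_\mu^Q-g_\mu^{Q^*}\|_{C^m}+\sup_\Theta|\nabla^2l^Q-\nabla^2l^{Q^*}|.$$

We claim that all roots lie in $\Theta$ when $\rho(Q)$ is small. Let $\theta_j$ be roots for distributions with $\rho\to0$, and let $\mu$ be a weak limit point of $p_{\theta_j}$. By (2) and Lemma 1(i), $g_\mu^{Q^*}-1$ has at least $m+1$ zeros. Each $p^*-p_{\theta_j}$ has the sign of a member of $\mathscr S$, so $p^*-\mu$ has at most $m$ sign changes. Condition (A3) forces $\mu=p^*$. The moments of $p_{\theta_j}$ therefore converge to those of $p^*$, and $\theta_j\to\theta^*$. This proves the claim.

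For small $\rho(Q)$ the Hessian of $l^Q$ is negative definite on $\Theta$, so there is at most one root. By (A2), $\rho(Q_\infty)\le C\|p-p^*\|_1$. By (9) and the uniform law of large numbers for the Hessian, $\rho(Q_n)\to\rho(Q_\infty)$ almost surely. Theorems 1 and 2 now give (i) and the convergence in (ii).

Finally, let $\Sigma=\nabla^2c(\hat\theta)$. The matrix $\Sigma+\nabla^2l(\hat\theta)$ is an average of conditional covariance matrices, and $\nabla^2l(\hat\theta)$ is negative definite. So the Jacobian $\Sigma^{-1}\{\Sigma+\nabla^2l(\hat\theta)\}$ of the EM map has its eigenvalues in $[0,1)$. □

### 6.4. Proof of Theorem 4

From now on, constants depend only on $r,M,\sigma$. Put $\kappa=2/\sigma^2$ and $\Delta(y)=\prod_{i<j}(y_j-y_i)$. Let $G_N$ be an $N\times N$ Hermitian random matrix with density proportional to $\exp\{-\operatorname{tr}G^2/(2\sigma^2)\}$. We use two classical formulas.

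The first is due to Harish-Chandra (1957) and Itzykson and Zuber (1980). With $dU$ the Haar measure on the unitary group and $c_N>0$ a constant,

$$\det[e^{z_jy_i/\sigma^2}]=c_N\Delta(z)\Delta(y)\int\exp\Big\{\sigma^{-2}\sum_iy_i\,(U\operatorname{diag}(z)U^*)_{ii}\Big\}\,dU.\tag{10}$$

The second [Johansson (2001)] states that, for distinct $x_j$, the unordered eigenvalues of $\operatorname{diag}(x)+G_N$ have density

$$\frac{\Delta(y)}{N!\,\Delta(x)}\det[k(y_i,x_j)].\tag{11}$$

Consider two kinds of spaces $\mathscr V$ of dimension $d+1$.

- *Node spaces.* Given a probability measure $\mu$ and $d+1$ nodes in $[-1,1]$, take the span of the functions $\partial_z^ik(y,z)/K\mu(y)$, where $z$ is a node and $i$ is less than its multiplicity.
- *Posterior spaces.* Given $\theta$, take the functions $K(\phi p_\theta)/Kp_\theta$, where $\phi$ is a polynomial of degree at most $d$.

Each has a basis $v_0,\dots,v_d$ such that

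$$\det[v_j(y_i)]=\Delta(y)H(y),\qquad H>0\text{ symmetric},\qquad|\partial_i\log H|\le\kappa.\tag{12}$$

To see this, put $L(y)=\int\exp\{(zy-z^2/2)/\sigma^2\}\,d\mu(z)$, so that $|(\log L)'|\le\sigma^{-2}$. For a node space, use the divided differences in $z$ of $e^{zy/\sigma^2}/L(y)$. Then $H$ is a positive multiple of the integral in (10), divided by $\prod L(y_i)$. Repeated nodes are covered by continuity. The diagonal entries in (10) lie in $[-1,1]$, which gives (12).

For a posterior space, take $\mu=p_\theta$ and $\phi=z^j$. By the Cauchy–Binet formula, $H$ is a positive multiple of the preceding expression integrated against

$$\Delta(z)^2\prod_je^{-z_j^2/(2\sigma^2)}p_\theta(z_j)\,dz_j.\tag{13}$$

**LEMMA 5.** *Let $\mathscr V$ be a node or posterior space of dimension $d+1$, and let $P$ be a real polynomial of degree $d$. There is $v\in\mathscr V$ such that, on $[-1,1]$, the function $u=K^*v$ equals $P$ times a factor in $[e^{-\kappa},e^\kappa]$. Moreover,*

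$$|v'(y)|\le B_d(y)\|P\|_\infty,\qquad B_d(y)=C^{d+1}\big(|y|+\sqrt{d+1}\big)^de^{\kappa|y|}.$$

*For posterior spaces at $\theta_1,\theta_2$ with $\delta=(d+1)\|\log(p_{\theta_1}/p_{\theta_2})\|_\infty\le1$, the functions can be chosen so that also*

$$|u_1-u_2|\le C\delta|P|,\qquad|v_1'-v_2'|\le C\delta B_d\|P\|_\infty.$$

**PROOF.** First let $P(x)=\prod_{i=1}^d(x-x_i)$ have distinct real roots, anywhere on the line. Put $Z=\operatorname{diag}(x_1,\dots,x_d)+G_d$. Evaluating $H$ at the eigenvalues of its matrix argument, define

$$\Psi(x)=E\,H\{\operatorname{diag}(x_1,\dots,x_d,x)+G_{d+1}\},\qquad v(y)=\frac{E\{\det(y-Z)\,H(Z,y)\}}{\Psi(0)}.$$

Consider the determinant with rows $(K^*v_j(x_i))_j$, $1\le i\le d$, followed by the row $(v_j(y))_j$. By multilinearity, antisymmetrization, (11) and (12), it equals $\Delta(x_1,\dots,x_d)\Psi(0)v(y)$. Hence $v\in\mathscr V$. Apply $K^*$ to the last row and repeat the calculation in dimension $d+1$. This gives

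$$K^*v(x)=P(x)\,\Psi(x)/\Psi(0).$$

Increasing $x$ by $t$ decreases no ordered eigenvalue and raises the trace by $t$. By (12), $\log\Psi$ is therefore $\kappa$-Lipschitz, which proves the first assertion.

By (12) and the Hoffman–Wielandt inequality, $\log H$ is $\kappa\sqrt{d+1}$-Lipschitz in the Frobenius norm. Take $G_d$ to be the leading block of $G_{d+1}$. The remaining row and column have expected Frobenius norm $O(\sqrt{d+1})$. Jensen's inequality and Gaussian concentration give, respectively,

$$\Psi(0)\ge e^{E\log H(Z,0)-C(d+1)},\qquad\{EH(Z,0)^2\}^{1/2}\le e^{E\log H(Z,0)+C(d+1)}.$$

By Weyl's inequality, $\det(y-Z)$ and its derivative in $y$ are bounded in absolute value by

$$(d+1)(1+|y|+\|G_d\|)^d\prod_i(1+|x_i|).$$

We have $(E\|G_d\|^{2d})^{1/2}\le(C\sqrt d)^d$. Jensen's formula and Bernstein's growth inequality give

$$\prod_i(1+|x_i|)\le2^d\max_{|z|=1}|P(z)|\le C^d\|P\|_\infty.$$

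Since $H(Z,y)\le e^{\kappa|y|}H(Z,0)$ and $|\partial_yH|\le\kappa H$, the Cauchy–Schwarz inequality gives the bound on $v'$.

Multiple real roots are handled by continuity, and the leading coefficient by scaling. For complex roots use

$$(x-a)^2+b^2=\tfrac12\{(x-a-b)^2+(x-a+b)^2\}.$$

This writes $P$ as an average of real-rooted polynomials of degree $d$. Each has weakly the sign of $P$ and absolute value at most $2^d|P|$. We average the corresponding functions $v$.

For the last assertion, (13) shows that $|\log(H_1/H_2)|\le2\delta$. Each $\partial_i\log H$ is a difference of two means of variables bounded by $\sigma^{-2}$. Replacing $\theta_1$ by $\theta_2$ changes the underlying probability densities by factors within $e^{\pm2\delta}$. Hence $|\partial_i\log(H_1/H_2)|\le C\delta$. Inserting these two bounds into the formulas for $u$ and $v'$ completes the proof. □

**PROOF OF THEOREM 4(a).** Identify $Q_n$ and $Q_\infty$ with their distribution functions, and let $\Omega_n$ be the event

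$$\int|Q_n(y)-Q_\infty(y)|\,B_{m_n}(y)\,dy\le n^{-1/5}.$$

The tails of $Q_\infty$ are uniformly Gaussian. The expectation of this integral is therefore at most

$$n^{-1/2}C^{m_n+1}(m_n+1)^{m_n/2}=n^{-1/4+o(1)}.$$

Thus $\Pr(\Omega_n)\to1$ uniformly in $p$. We work on $\Omega_n$, with $n$ so large that $n^{-1/5}(m_n+1)\le m_n^{-r}$. Integration by parts shows that every $v$ from Lemma 5 with $d\le m_n$ satisfies

$$\Big|\int v\,dQ_n-\int u\,p\Big|\le n^{-1/5}\|P\|_\infty.\tag{14}$$

We also use Nikolskii's inequalities $\|P\|_\infty\le(m+1)\|P\|_2$ and $\|P\|_\infty\le(m+1)^2\|P\|_1$ for polynomials of degree at most $m$.

*Condition (R).* Let $\mu$ be critical. Let $P$ be the polynomial that equals $\prod_x|\cdot-x|^{d(x)}$ on $[-1,1]$, the product being over the atoms. Fix any $z\in[-1,1]$, and let $i\ge0$ be its order as a zero of $P$.

Apply Lemma 5 to the node space for $\mu$ whose nodes are the zeros of $P$ and one more copy of $z$. Let $\gamma$ be the coefficient of $\partial_z^ik(\cdot,z)/K\mu$ in $v$. Both $u$ and $g_\mu-1$ vanish at the zeros of $P$ with their multiplicities. Hence

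$$\gamma\,u^{(i)}(z)=\int v^2K\mu>0,\qquad\gamma\,(g_\mu-1)^{(i)}(z)=\int v\,dQ_n-\int u\,d\mu.$$

Here $\int u\,d\mu=0$. By (14), $\int v\,dQ_n\ge c\|P\|_1-n^{-1/5}\|P\|_\infty>0$ for large $n$. Thus $(g_\mu-1)^{(i)}(z)$ has the strict sign of $u^{(i)}(z)$, which is that of $P^{(i)}(z)$. As $z$ was arbitrary, $\mu$ is repelling. So Theorem 1 applies.

*Accuracy of every root.* Normalize the exponential of the Legendre projection of $\log p$ of degree $m$. This gives a member $p^*$ of the family with

$$\|\log(p/p^*)\|_2\le Cm^{-r},\qquad\|\log(p/p^*)\|_\infty\le Cm^{1-r};$$

see Barron and Sheu (1991).

Let $\theta$ be any root, and put $P=\log(p^*/p_\theta)$. If $P\neq0$, apply Lemma 5 in the posterior space at $\theta$ with $d=\deg P$. By (2), $\int v\,dQ_n=\int up_\theta$. Therefore (14) gives

$$e^{-\kappa}\int P(p^*-p_\theta)\le\int u(p^*-p_\theta)\le\int u(p^*-p)+n^{-1/5}\|P\|_\infty\le Cm^{-r}\|P\|_2.$$

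Now $P(p^*-p_\theta)=p^*P(1-e^{-P})\ge cP^2/(1+|P|)$. It follows that

$$\|P\|_2\le Cm^{-r}\{1+(m+1)\|P\|_2\}.$$

For $m\ge m_0$ we conclude that

$$\|\log(p/p_\theta)\|_2\le Cm^{-r},\qquad\|\log(p/p_\theta)\|_\infty\le Cm^{1-r}.\tag{15}$$

Since the log-ratio is bounded, both losses in (a) are at most $C\|\log(p/p_\theta)\|_2^2\le Cm^{-2r}$.

*Uniqueness.* Suppose two distinct roots have densities $p_1,p_2$, and put $P=\log(p_1/p_2)$. By (15), $(m+1)\|P\|_\infty\le Cm^{2-r}\le1$. Take $v_i,u_i$ from Lemma 5 for this $P$ and the two posterior spaces. Since $\int v_i\,dQ_n=\int u_ip_i$,

$$\int u_2(p_1-p_2)=\int(u_2-u_1)(p_1-p)-\int(v_2-v_1)\,d(Q_n-Q_\infty).$$

The left side is at least $c\|P\|_2^2$. By Lemma 5, (15) and the definition of $\Omega_n$, the right side is at most

$$Cm\|P\|_\infty\big(m^{-r}\|P\|_2+n^{-1/5}\|P\|_\infty\big)\le Cm^{2-r}\|P\|_2^2.$$

For $r\ge3$ and $m\ge m_0$ this is a contradiction. The root is unique, and Theorem 1 completes the proof of (a). □

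**PROOF OF THEOREM 4(b).** We use the standard comparison of two laws with matching moments; see Wu and Yang (2020). Let $N=\lceil3\log n/\log\log n\rceil$. By a dimension count, there is a nonzero real trigonometric polynomial $h$, of period $2$ and degree at most $N$, that is orthogonal on $[-1,1]$ to all algebraic polynomials of degree at most $N$.

Scale it so that $\|h\|_2=\epsilon N^{-r}$. Its Sobolev norm of order $r$ is then $O(\epsilon)$. Since this Sobolev space is a Banach algebra, the densities $1/2$ and $(1+h)/2$ belong to $\mathscr F(r,M)$ for a small fixed $\epsilon$. Their squared Hellinger distance is at least $cN^{-2r}$.

Their first $N$ moments agree. Expanding the normal kernel in Hermite polynomials gives

$$\|Kh\|_1^2\le C\sum_{j>N}\frac{\sigma^{-2j}}{j!}=n^{-3+o(1)}.$$

The total variation distance between the two laws of the sample therefore tends to zero. The triangle inequality for Hellinger distance, and the fact that $D$ dominates its square, give (b). □

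## REFERENCES

ABSIL, P.-A., MAHONY, R. and ANDREWS, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

ANGENENT, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** 79–96.

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

DASKALAKIS, C., TZAMOS, C. and ZAMPETAKIS, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. In *Proc. COLT*.

DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

EFRON, B. (2016). Empirical Bayes deconvolution estimates. *Biometrika* **103** 1–20.

[EM26] Global convergence of EM for univariate Gaussian mixtures with free weights (2026). arXiv:2612.34252.

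HARISH-CHANDRA (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* **79** 87–120.

ITZYKSON, C. and ZUBER, J.-B. (1980). The planar approximation. II. *J. Math. Phys.* **21** 411–421.

JIN, C., ZHANG, Y., BALAKRISHNAN, S., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models. In *Adv. Neural Inf. Process. Syst.* **29**.

JOHANSSON, K. (2001). Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. *Comm. Math. Phys.* **215** 683–705.

KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

KATSEVICH, A. and BANDEIRA, A. S. (2020). Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202.

KOO, J.-Y. and CHUNG, H.-Y. (1998). Log-density estimation in linear inverse problems. *Ann. Statist.* **26** 335–362.

KOO, J.-Y. and PARK, B. U. (1996). B-spline deconvolution based on the EM algorithm. *J. Statist. Comput. Simulation* **54** 275–288.

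KUNSTNER, F., KUMAR, R. and SCHMIDT, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In *Proc. AISTATS*.

LINDSAY, B. G. and ROEDER, K. (1992). Residual diagnostics for mixture models. *J. Amer. Statist. Assoc.* **87** 785–794.

MEISTER, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16** 63–76.

SUNDBERG, R. (1974). Maximum likelihood theory for incomplete data from an exponential family. *Scand. J. Statist.* **1** 49–58.

WAGER, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.

WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

XU, J., HSU, D. and MALEKI, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. In *Adv. Neural Inf. Process. Syst.* **29**.
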